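# Limits of Single-Criterion Graph Learning beyond Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a location loss for each of $m\ge3$ variables, one can fit the variables separately and invert the covariance matrix of the resulting scores. We call the support of this inverse the score graph. This paper asks whether the two steps can be merged into the minimization of one expected loss, with any finite number of auxiliary parameters. We consider exact recovery by a fixed criterion that is convex, or identifiable, or locally Lipschitz with a well-separated minimizer. For a common loss satisfying mild growth and nondegeneracy conditions, such a criterion exists if and only if the derivative of the loss is an exponential polynomial. This excludes the Huber, Tukey, Hampel and absolute losses. The failure concerns a single edge, and occurs among nearly Gaussian laws whose score graph is their true conditional independence graph. For mixed losses and smooth criteria, we determine exactly which vanishing partial covariances can be recognized near the Gaussian law. Unconditional ones always can, whereas one robust loss already rules out the whole graph.

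## 1 Introduction

For Gaussian data, the means and the conditional independence graph come from one optimization problem, the penalized likelihood (Yuan and Lin, 2007; Friedman et al., 2008). For heavy-tailed or contaminated data there are two common routes. Staged methods treat the variables one or two at a time and pass a covariance-like matrix to a Gaussian solver (Liu et al., 2009; Loh and Tan, 2018). Joint methods keep a single objective, such as a $t$ likelihood, but require a model for the whole vector (Finegold and Drton, 2011).

She, Tang and Zhang (2016) proposed a way to combine the advantages. The user chooses only a loss for each variable, and an additive over-parametrization joins these losses into one criterion in the means and a sparse matrix $W$. Their Theorem 2 relates $W$, up to scaling and a remainder, to the inverse covariance matrix of the marginal scores. Their error analysis takes the means as known, and they leave joint estimation for future work.

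This raises a question about the whole approach. Can some other way of combining the losses, perhaps with many more parameters, remove the remainder and return the right graph when the means are unknown? For the quadratic loss, the Gaussian likelihood does so. We prove that for robust losses no criterion in a very broad class does.

The closest earlier work concerns elicitation, the study of which functionals minimize an expected loss (Osband, 1985; Lambert et al., 2008). Auxiliary parameters often help, as they do for expected shortfall and other Bayes risks (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Fissler and Hoga (2024) showed that several two-step measures of dependence cannot be elicited together with their first step. Jia (2026) used central moments to show that a loss may need arbitrarily many more parameters than a system of estimating equations. These results concern real-valued targets.

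For finite-valued targets, lower bounds for convex losses count the linear equations needed to stay inside a level set (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Such counting cannot settle our question, because finitely many estimating equations determine the score graph. Nor would it suffice to show that the entries of $W$ cannot be learned. We will see that the entries of a robust score covariance matrix cannot be learned while its zero pattern can.

Our main result is Theorem 2. If two of the losses are robust, then every criterion in the class confuses a three-variable Markov chain with a law whose graph is a triangle. The staged method finds the true graph of both laws. Theorem 3 gives a complete local classification for smooth criteria, covering all mixtures of location losses and all conditioning sets.

Section 2 defines the target and the class of criteria. Section 3 constructs a criterion for pairwise associations. Section 4 states the impossibility and classification theorems, and Section 5 concludes. All proofs are in the appendices.

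We write $\gamma$ for the standard normal density in any dimension and $\langle u\rangle=\int u\gamma$. An *exponential polynomial* is a finite linear combination of functions $t^ne^{zt}$ with $n\in\mathbb N$ and $z\in\mathbb C$. Smooth means infinitely differentiable.

## 2 Dependency Learning from Marginal Losses

### 2.1 Score graphs and joint criteria

Variable $k$ has the loss $\rho_k(y_k-\theta_k)$, where $\rho_k$ is locally absolutely continuous with derivative $\psi_k$. Throughout we assume

$$
|\psi_k(t)|\le Ce^{C|t|},\qquad \langle\psi_k\rangle=0,\qquad \int t\,\psi_k(t)\gamma(t)\,dt>0. \tag{1}
$$

The last two conditions make $0$ a nondegenerate local minimizer of the Gaussian risk. They hold for every nonzero odd $\psi_k$ that is nonnegative on $(0,\infty)$.

Let $\mathcal P_\epsilon$ be the convex set of laws on $\mathbb R^m$ with density $(1+h)\gamma$, where $h$ is smooth, all its derivatives are bounded, and $\|h\|_{C^2}<\epsilon$. If $\varphi$ has at most exponential growth, then $\theta\mapsto \mathbb E_P\varphi(Y-\theta)$ is smooth, since derivatives can be moved onto the density. On compact sets, this function is within $O(\epsilon)$ of its Gaussian counterpart in the $C^2$ norm.

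We can therefore fix $\delta>0$ and $\epsilon_0<1$ so that, for every $P\in\mathcal P_{\epsilon_0}$, each marginal risk is strongly convex on $[-\delta,\delta]$ and has an interior minimizer $\theta_k(P)$ there. We always take $0<\epsilon\le\epsilon_0$. Put

$$
\xi_k=\psi_k(Y_k-\theta_k(P)),\qquad \Sigma(P)=\mathbb E_P[\xi\xi^T],\qquad W(P)=\Sigma(P)^{-1}.
$$

The inverse exists because the $\xi_k$ are nonconstant functions of different coordinates and the density is positive. The **score graph** of $P$ has the edge $jk$ when $W_{jk}(P)\ne0$. It is determined by the $m(m+3)/2$ estimating equations $\mathbb E\xi_k=0$ and $\mathbb E\xi_j\xi_k=\Sigma_{jk}$.

**Definition 2.1.** An *$N$-parameter criterion* on $\mathcal P_\epsilon$ is a function $L(a,y)$, $a\in\mathcal A\subset\mathbb R^N$, whose risk $R(a,P)=\mathbb E_PL(a,Y)$ is finite and attains its minimum over $a$ for every $P\in\mathcal P_\epsilon$. One of the following conditions must also hold throughout $\mathcal P_\epsilon$.

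* **(a) Lipschitz and well posed.** $R(\cdot,P)$ is locally Lipschitz, and all minimizing sequences converge to one point $a(P)\in\mathcal A$.
* **(b) Convex.** $\mathcal A$ is open and convex, and $R(\cdot,P)$ is convex.
* **(c) Identifiable.** The minimizer $a(P)$ is unique. For each value $a$ that it takes, there is an integrable $\mathbb R^N$-valued function $\Psi_a$ such that $a(P)=a$ if and only if $\mathbb E_P\Psi_a(Y)=0$.

The criterion is *smooth* if it satisfies (a), $\mathcal A$ is open, and each $R(\cdot,P)$ is smooth with nonsingular Hessian at $a(P)$. It *recovers* a quantity $\Gamma(P)$ if some map $\tau$ on $\mathcal A$ satisfies $\tau(a)=\Gamma(P)$ for every $P\in\mathcal P_\epsilon$ and every minimizer $a$ of $R(\cdot,P)$.

The requirement on minimizing sequences in (a) is the usual separation condition for consistency of an M-estimator. Condition (c) is the setting of Frongillo and Kash (2021). The map $\tau$ is arbitrary, so any thresholding is allowed.

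Latent variables attached to individual observations are minimized out and do not count towards $N$. For example, with $Q=(I-\phi W)^{1/2}$, the criterion of She, Tang and Zhang with unknown intercepts $\alpha$ is

$$
\min_{c\in\mathbb R^m}\Big\{\frac1\phi\sum_k\rho_k\big(y_k-\alpha_k-(Qc)_k\big)+\frac12c^TWc\Big\}-\frac12\log\det W+\lambda\|W\|_1. \tag{2}
$$

When the $\psi_k$ are bounded, comparison with $c=0$ bounds the optimal $c$, uniformly in $y$ and locally uniformly in the parameters. Hence (2) is locally Lipschitz in $(\alpha,Q)$, and it falls under (a) whenever it is well posed.

### 2.2 Examples of loss functions

The relevant feature of a loss is its **rank**

$$
r_k=\dim\operatorname{span}\{1,\ \psi_k(\cdot-\theta):\theta\in\mathbb R\}-1,
$$

where functions that agree almost everywhere are identified. The rank is finite exactly when $\psi_k$ is an exponential polynomial. This is classical (Anselone and Korevaar, 1964), and Lemma 1 includes the short proof.

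**Losses of finite rank.** The quadratic loss has rank one. So does $e^{t-1/2}-t$, a gamma deviance on the logarithmic scale. The loss $t^{2p}$ has rank $2p-1$.

**Robust losses.** A bounded exponential polynomial is a trigonometric sum, and has no limit at infinity unless it is constant. Thus every bounded nonconstant $\psi$ with a limit at infinity has infinite rank. This covers the Huber, Tukey, Hampel, absolute, log-cosh and Student losses. These are the losses we call robust.

## 3 A Criterion for Pairwise Associations

We begin with what a single objective can do. For each pair $j<k$, introduce two local copies $\alpha_{jk},\alpha_{kj}$ of the locations and a multiplier $b_{jk}$. Consider

$$
\sum_{j<k}\Big\{\rho_j(y_j-\alpha_{jk})+\rho_k(y_k-\alpha_{kj})+\frac\kappa2b_{jk}^2-b_{jk}\,\psi_j(y_j-\alpha_{jk})\,\psi_k(y_k-\alpha_{kj})\Big\}. \tag{3}
$$

**Theorem 1.** *Suppose that each $\rho_k$ is convex and coercive, $|\psi_k|\le c_0$, and $\psi_k$ is $c_1$-Lipschitz. Let $\kappa>2c_1c_0^2$. Let $P$ be any law with finite means, and define $\Sigma(P)$ using global minimizers of the marginal risks. Then the risk of (3) attains its minimum, and every minimizer satisfies*

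$$
\operatorname{sign}b_{jk}=\operatorname{sign}\Sigma_{jk}(P)\quad\text{for all }j<k,
$$

*where $\operatorname{sign}0=0$.*

The theorem applies to Huber's loss. The coupling in (3) biases the locations, but the bias vanishes when $\Sigma_{jk}=0$, which is the only case in which it could change the answer. The device is modelled on the Lagrange multiplier test (Aitchison and Silvey, 1958).

## 4 Statistical Analysis

No similar device works for the inverse of $\Sigma$.

**Theorem 2.** *Assume (1), $m\ge3$ and $N<\min(r_1,r_2)$. For every $\epsilon$ there is a family $\{P_s\}\subset\mathcal P_\epsilon$, indexed by a nonempty open subset of $\mathbb R^{2N+4}$, with the following property. Given any $N$-parameter criterion on $\mathcal P_\epsilon$, for every $s$ in an open dense subset of the index set there is $P'\in\mathcal P_\epsilon$ such that:*

1. *$P_s$ and $P'$ have the same univariate marginals and the same set of minimizers;*
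2. *the score graph and the conditional independence graph of $P_s$ both have edge set $\{13,23\}$;*
3. *the score graph and the conditional independence graph of $P'$ both have edge set $\{12,13,23\}$.*

*Under all these laws, each of $Y_4,\dots,Y_m$ is standard normal and independent of the other variables.*

With two robust losses the theorem holds for every $N$. Suppose that an estimate $\hat W_n$ is a continuous function of a consistent estimate of the minimizer. It then has the same limit under $P_s$ and $P'$. Either this limit contains a false edge for $P_s$, or it omits a true edge for $P'$.

An inverse covariance matrix need not describe conditional independence outside the Gaussian case (Loh and Wainwright, 2013). That is not the cause of the failure here, since the score graph is correct for both laws.

The proof studies the minimal risk as a concave function of the law. With $N$ parameters, this function is flat in all but $N$ directions, and the minimizers do not change along flat directions. Concavity forces some flat directions to stay parallel as a marginal distribution moves. A robust score keeps turning in function space as its location moves, so one of these directions must change $\Sigma_{13}$. In particular, the number $\Sigma_{13}$ cannot be recovered, in contrast with its sign in Theorem 1.

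We then find a law at which one flat direction changes $\Sigma_{13}$ and another changes $\Sigma_{23}$. The edge $12$ is absent exactly on the saddle surface $\Sigma_{12}\Sigma_{33}=\Sigma_{13}\Sigma_{23}$. This surface contains both lines, but not the plane that they span.

For smooth criteria we can locate the boundary between the two theorems exactly. For distinct $j,k\notin S$, let

$$
\Sigma_{jk\cdot S}=\Sigma_{jk}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sk}.
$$

A criterion *decides* $(j,k\mid S)$ if it recovers the indicator of $\Sigma_{jk\cdot S}=0$. Define

$$
r(j,k\mid S)=\begin{cases}0,&S=\emptyset,\\ \max\big\{\min(r_j,r_k),\ \max_{i\in S}r_i\big\},&S\neq\emptyset.\end{cases}
$$

**Theorem 3.** *Assume (1). For every $\epsilon$, a smooth criterion that decides $(j,k\mid S)$ on $\mathcal P_\epsilon$ has at least $r(j,k\mid S)$ parameters. Conversely, if $r(j,k\mid S)<\infty$, then some smooth criterion decides $(j,k\mid S)$ on $\mathcal P_\epsilon$ for all sufficiently small $\epsilon$.*

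**Corollary 1.** *Assume (1) and $m\ge3$, and fix $\epsilon$.*

1. *If all ranks are finite, a smooth convex criterion recovers $W$ on $\mathcal P_\epsilon$.*
2. *If at least one rank is infinite, no smooth criterion recovers the score graph on $\mathcal P_\epsilon$.*
3. *If at least two ranks are infinite, no criterion of type (a), (b) or (c) does so.*

*In particular, for a common loss $\rho$, some criterion recovers the score graph if and only if $\rho'$ is an exponential polynomial.*

## 5 Conclusion

Within the class of Definition 2.1, fitting robust marginal losses and learning the conditional graph of their scores cannot be merged exactly, however much finite over-parametrization is used. Pairwise associations can be recognized by a single objective. The obstruction appears once a third variable is conditioned on.

The results concern exact recovery by a fixed criterion over a nonparametric class. They do not exclude consistency within a parametric model, criteria whose weights or dimension diverge with the sample size, or losses that involve several observations at once. They also leave untouched the case of known means. The positive part of Theorem 3 is local. We have not settled whether a nonsmooth criterion can recover the graph when exactly one loss has infinite rank.

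## Appendix A. Proof of Theorem 1

The criterion splits over pairs, so fix $j<k$ and write $b=b_{jk}$. The risk is continuous and coercive, and so attains its minimum. Let $D_j$ and $D_k$ be the excess marginal risks at $\alpha_{jk}$ and $\alpha_{kj}$, and put

$$
D=D_j+D_k,\qquad F=\mathbb E\,\psi_j(Y_j-\alpha_{jk})\psi_k(Y_k-\alpha_{kj}).
$$

A convex function with $c_1$-Lipschitz derivative satisfies

$$
\rho(t')-\rho(t)-\psi(t)(t'-t)\ge\frac{(\psi(t')-\psi(t))^2}{2c_1}.
$$

Since $\mathbb E\xi_j=0$, it follows that $\mathbb E(\psi_j(Y_j-\alpha_{jk})-\xi_j)^2\le2c_1D_j$, and likewise for $k$. Therefore $|F-\Sigma_{jk}|\le2c_0\sqrt{c_1D}$. Up to an additive constant, the risk of the pair is

$$
D+\frac\kappa2b^2-bF\ \ge\ \Big(\frac\kappa2-c_1c_0^2\Big)b^2-b\,\Sigma_{jk}.
$$

At the marginal minimizers with $b=\Sigma_{jk}/\kappa$, the left side equals $-\Sigma_{jk}^2/(2\kappa)$. Every minimizer thus satisfies

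$$
b\,\Sigma_{jk}\ge\Big(\frac\kappa2-c_1c_0^2\Big)b^2+\frac{\Sigma_{jk}^2}{2\kappa}.
$$

This forces $b=0$ if $\Sigma_{jk}=0$, and $b\,\Sigma_{jk}>0$ otherwise. $\square$

## Appendix B. Proof of Theorem 2

We first translate the rank into a finite-dimensional statement.

**Lemma 1.** *The rank $r_k$ is finite if and only if $\psi_k$ agrees almost everywhere with an exponential polynomial. If $N<r_k$, there are an $(N+1)$-dimensional space $U_k\subset\{u\in C_c^\infty(\mathbb R):\langle u\rangle=0\}$, a function $h_k\in U_k$ and an open interval $I_k\ni0$ with the following property. Let $\theta_k(\mu)$ be the location fitted to $(1+\mu h_k)\gamma$, and define $f_k(\mu)\in U_k^*$ by*

$$
f_k(\mu)u=\big\langle u\,\psi_k(\cdot-\theta_k(\mu))\big\rangle .
$$

*Then $f_k(\mu),f_k'(\mu),\dots,f_k^{(N)}(\mu)$ is a basis of $U_k^*$ for every $\mu\in I_k$.*

*Proof.* Drop the index $k$. Suppose that the distributions $1,\psi,\dots,\psi^{(n)}$ are linearly dependent. Then $\psi$ solves a linear differential equation with constant coefficients and constant right side, so it is an exponential polynomial. The span of $1,\psi,\dots,\psi^{(n-1)}$ is invariant under differentiation, and hence under translation, so $r\le n$. Conversely, if $r<\infty$, all derivatives of $\psi$ lie in the space defining $r$, and so $1,\psi,\dots,\psi^{(r)}$ are dependent. This proves the first assertion.

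If $N<r$, then $1,\psi,\dots,\psi^{(N)}$ are independent. Choose $u_0,\dots,u_N\in C_c^\infty$ such that $\langle u_i\rangle=0$ and the distribution $\psi^{(j)}$ takes the value $\delta_{ij}$ on $u_i\gamma$. Let $U$ be their span and let $h=u_0$. The $j$th derivative of $\theta\mapsto\langle u_i\psi(\cdot-\theta)\rangle$ at $0$ is $(-1)^j\delta_{ij}$.

By the implicit function theorem, $\theta(\mu)$ is smooth with $\theta'(0)=1/\int t\psi\gamma\neq0$. The chain rule gives the basis property at $\mu=0$, and continuity gives it nearby. $\square$

Let $g$ be a convex function on an open convex set. A vector $e$ is a *flat direction* at $u$ if $g$ is affine on $[u-\tau e,u+\tau e]$ for some $\tau>0$. A supporting affine function at $u$ agrees with $g$ on every such segment, and hence on the convex hull of any collection of them. The flat directions at $u$ therefore form a linear space.

We say that $g$ has a *well of dimension $d$* if there are a $d$-dimensional compact convex set $K$ in its domain and an affine function $\ell$ such that

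$$
\min_K(g-\ell)<\min_{\partial K}(g-\ell),
$$

where $\partial K$ is the relative boundary. Every point is a well of dimension zero.

**Lemma 2.** *Let $t\mapsto P_t\in\mathcal P_\epsilon$ be affine on an open convex subset of $\mathbb R^d$. For an $N$-parameter criterion, write*

$$
R(a,P_t)=R_0(a)+t\cdot J(a),\qquad g(t)=-\min_aR(a,P_t).
$$

*Then $g$ is convex. In case (a), the map $t\mapsto a(P_t)$ is continuous and $\nabla g(t)=-J(a(P_t))$. In all three cases, if $d=N+1$, then $g$ has no well of dimension $d$.*

*Proof.* The function $g$ is a finite-valued supremum of affine functions. If $a$ is a minimizer at $t$, then $-J(a)\in\partial g(t)$.

In case (a), let $t_n\to t$ and $a_n=a(P_{t_n})$. Subgradients are locally bounded, so

$$
R(a_n,P_t)=-g(t_n)+(t-t_n)\cdot J(a_n)\to-g(t).
$$

Hence $a_n\to a(P_t)$. Thus $\partial g$ has a continuous selection, and $g$ is differentiable with the stated gradient. A full-dimensional well survives small changes in the slope of $\ell$, so it produces an open set of gradients. But $J$ is locally Lipschitz on $\mathcal A\subset\mathbb R^N$, so its image is null in $\mathbb R^{N+1}$.

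In cases (b) and (c), we show that every $t$ has a nonzero flat direction when $d=N+1$. In case (c), the $N$ equations $\mathbb E\Psi_a=0$ hold along a line through $t$. In case (b), write $P_t=\sum_{i=0}^{N+1}w_iQ_i$ with $w_i>0$, where the $Q_i$ correspond to the vertices of a small simplex around $t$. At a minimizer $a$ there are subgradients $v_i$ of $R(\cdot,Q_i)$ with $\sum w_iv_i=0$. These $N$ equations hold on a segment of probability weights centred at $w$, and $a$ remains a minimizer there.

If there were a full-dimensional well, the minimizers of $g-\ell$ on $K$ would form a compact convex subset of the interior of $K$. An extreme point of this subset has no nonzero flat direction, which is a contradiction. $\square$

The next lemma is a standard contact-set argument from the theory of the Monge–Ampère equation (see Gutiérrez, 2001).

**Lemma 3.** *Suppose that a convex function $g$ has no well of dimension $d\ge1$. Let $K$ be a closed $d$-dimensional ball in its domain, with centre $u$ and radius $\varrho$. Then there is a unit vector $e$ parallel to $K$ such that $g$ is affine between the points $u\pm\varrho e/(d+1)$.*

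*Proof.* Let $\ell$ support $g$ at $u$, and put $C=\{g=\ell\}\cap\partial K$. If $u\notin\operatorname{conv}C$, choose an affine $\ell'$ that vanishes at $u$ and is positive on $C$. For small $\tau>0$, the function $g-\ell+\tau\ell'$ is positive on $\partial K$ and zero at $u$. This is a well, so in fact $u\in\operatorname{conv}C$.

By Carathéodory's theorem, $u$ is a convex combination of $d+1$ points of $C$. One of them, say $v$, has weight at least $1/(d+1)$. Both points $u\pm(v-u)/(d+1)$ then lie in $\operatorname{conv}C$, where $g=\ell$. $\square$

The key lemma uses the partial Legendre transform, a familiar tool for Monge–Ampère equations (see Guan and Phong, 2012). It needs no differentiability of $g$.

**Lemma 4.** *Let $\Omega$ be an open subset of a Euclidean space, $I$ an open interval, and $O$ an open convex subset of a finite-dimensional space $U\ne\{0\}$, all nonempty. Let $g(\eta,\mu,u)$ be continuous on $\Omega\times I\times O$ and jointly convex in $(\mu,u)$. Suppose that no $g(\eta,\mu,\cdot)$ has a well of dimension $\dim U$. Let $f:I\to U^*$ be continuous, and suppose that for no $e\neq0$ does $f(\mu)e$ vanish on a subinterval.*

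*Then there is a nonempty open set of points $(\eta,\mu,u)$ at each of which $g(\eta,\mu,\cdot)$ has a flat direction $e$ with $f(\mu)e\ne0$.*

*Proof.* Let $d<\dim U$ be the largest dimension of a well of any $g(\eta,\mu,\cdot)$. Take such a well $(K,\ell)$, occurring at $(\eta_0,\mu_0)$. After a translation, write $u=(x,z)\in E\oplus E_1$, where $K\subset E$ and $\dim E=d$. Let $p_0$ be the slope of $\ell$ on $E$. Define

$$
H(\mu,p,z)=\min_{x\in K}\{g(\eta_0,\mu,x,z)-p\cdot x\}.
$$

Restrict $(\mu,p,z)$ to a product of small open balls around $(\mu_0,p_0,0)$, so that no minimizer lies on $\partial K$. The function $H$ is continuous, convex in $(\mu,z)$ and concave in $p$. If $d=0$, the variables $x$ and $p$ are simply absent.

*Step 1: $H$ is affine in $z$.* Otherwise, for some $(\mu,p)$, it falls strictly below its chord $\ell_1$ on a segment $[z_0,z_1]$. The function $g-p\cdot x-\ell_1(z)$ then has a negative minimum on $K\times[z_0,z_1]$. It is nonnegative at $z_0$ and $z_1$, and for each $z$ its minimum in $x$ is not attained on $\partial K$. This is a well of dimension $d+1$, a contradiction. Hence

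$$
H(\mu,p,z)=\alpha(\mu,p)+q(\mu,p)\cdot z .
$$

*Step 2: $q$ does not depend on $\mu$.* Fix $p$ and mollify in $\mu$. The result is smooth, jointly convex in $(\mu,z)$ and affine in $z$. Its Hessian is positive semidefinite with zero $zz$ block, so the $\mu z$ block vanishes too. Removing the mollifier gives $q=q(p)$.

*Step 3: a common flat direction.* Each component of $q$ is a difference of concave functions of $p$, and $\alpha(\mu,\cdot)$ is concave. These functions are differentiable almost everywhere. By Fubini's theorem, we can fix $p$ such that $q$ is differentiable at $p$, and so is $\alpha(\mu,\cdot)$ for almost every $\mu$. Call such $\mu$ good.

If $x$ attains the minimum defining $H$, then $-x$ is a supergradient of $H$ in $p$. For good $\mu$ the minimizer is therefore unique, and equals

$$
x(\mu,z)=-\nabla_p\alpha(\mu,p)-Dq(p)^Tz .
$$

Along the affine map $z\mapsto(x(\mu,z),z)$, the function $g=H+p\cdot x$ is affine. Fix $z^*\neq0$ and put $e^*=(-Dq(p)^Tz^*,z^*)$. This vector does not depend on $\mu$, and it is flat at $(x(\mu,0),0)$ for every good $\mu$.

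By the hypothesis on $f$, some good $\mu^*$ has $f(\mu^*)e^*\ne0$. Put $u^*=(x(\mu^*,0),0)$. Uniqueness of the minimizer shows that no nonzero vector of $E$ is flat at $u^*$. So the flat directions at $u^*$ within $E'=E\oplus\mathbb Re^*$ are exactly the multiples of $e^*$.

*Step 4: stability.* Suppose that the conclusion fails at points $(\eta_n,\mu_n,u_n)\to(\eta_0,\mu^*,u^*)$. There are no wells of dimension $d+1$, so Lemma 3 applies to balls of a fixed radius in $u_n+E'$. It gives unit vectors $e_n\in E'$ along which $g(\eta_n,\mu_n,\cdot)$ is affine, on segments of a fixed length centred at $u_n$. By assumption, $f(\mu_n)e_n=0$.

A limit point $e\in E'$ of the $e_n$ is a unit flat direction of $g(\eta_0,\mu^*,\cdot)$ at $u^*$, and $f(\mu^*)e=0$. This contradicts Step 3. $\square$

**The family of chains.** Put $\sigma=\langle\psi_3^2\rangle$. Choose $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$ with

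$$
\langle\chi_k\rangle=0,\qquad\langle\chi_k\psi_3\rangle=1,\qquad\langle\chi_1\chi_2\rangle=1/\sigma .
$$

To do so, first take $\chi_1$ satisfying its two conditions and lying outside $\operatorname{span}\{1,\psi_3\}$. The three conditions on $\chi_2$ are then linearly independent.

Take $U_k,h_k,I_k,f_k$ from Lemma 1 for $k=1,2$. For $s=(s_1,s_2)$ with $s_k=(\mu_k,u_k)\in I_k\times U_k$, let $P_s$ have density

$$
\gamma(y)\prod_{k=1}^2\big\{1+\mu_kh_k(y_k)+u_k(y_k)\chi_k(y_3)\big\}.
$$

Shrink $I_k$ and restrict $u_k$ to a small open ball $O_k$ near the origin, so that $P_s\in\mathcal P_\epsilon$ and $\beta_k:=f_k(\mu_k)u_k\neq0$ throughout.

Under $P_s$, the variable $Y_3$ is standard normal, and $Y_1,Y_2$ are conditionally independent given $Y_3$. For $k=1,2$, the marginal density of $Y_k$ is $(1+\mu_kh_k)\gamma$, and $\mathbb E[\xi_k\mid Y_3]=\beta_k\chi_k(Y_3)$. Consequently

$$
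\Sigma_{13}=\beta_1,\qquad\Sigma_{23}=\beta_2,\qquad\Sigma_{33}=\sigma,\qquad\Sigma_{12}=\beta_1\beta_2/\sigma . \tag{4}
$$

The edge $12$ is thus absent from both graphs. If $13$ were also absent from either one, vertex $1$ would be isolated in it. This would give $\Sigma_{13}=0$, where for the conditional independence graph we use positivity of the density. The same reasoning applies to $23$, which proves assertion 2.

**Two flat directions at one law.** Let $g(s)=-\min_aR(a,P_s)$. It is continuous, being a convex function on a finite-dimensional open family of laws composed with a polynomial map. It is convex in each $s_k$ separately. By Lemma 2, it has no well of dimension $N+1$ as a function of $u_k$. By Lemma 1, $f_k(\mu)e$ cannot vanish on an interval unless $e=0$.

Take any open box of indices, by which we mean a product of intervals and balls. Apply Lemma 4 with $(\mu,u)=s_1$ and $\eta=s_2$. This gives a smaller box at every point of which there is a flat direction $e_1\in U_1$ with $d_1:=f_1(\mu_1)e_1\ne0$.

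Apply the lemma again inside that box, with the roles exchanged. On a still smaller box there is also a flat direction $e_2\in U_2$ with $d_2:=f_2(\mu_2)e_2\neq0$. Since the first box was arbitrary, both directions exist on an open dense set of indices.

**The second law.** Fix $s$ in this set. Let $\Delta_k$ be the derivative of $P_s$ as $u_k$ moves in the direction $e_k$. The negative minimal risk is convex on the plane $P_s+\operatorname{span}(\Delta_1,\Delta_2)$ near $P_s$, and both $\Delta_k$ are flat. It is therefore affine on a neighbourhood of $P_s$ in this plane.

A minimizer $a$ at any point of that neighbourhood gives the supporting affine function $-R(a,\cdot)$, which must agree with the negative minimal risk throughout the neighbourhood. Hence, for small $\tau\neq0$, the law

$$
P'=P_s+\tau\Delta_1+\tau\Delta_2\in\mathcal P_\epsilon
$$

has the same minimizers as $P_s$. It also has the same univariate marginals, and so the same score functions. This proves assertion 1.

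By (4) and linearity, $\Sigma_{k3}(P')=\beta_k+\tau d_k$ and $\sigma\Sigma_{12}(P')=\beta_1\beta_2+\tau d_1\beta_2+\tau\beta_1d_2$. Under $P'$ we therefore have

$$
\Sigma_{13}\Sigma_{23}-\Sigma_{12}\Sigma_{33}=\tau^2d_1d_2\ne0 .
$$

The same calculation, conditionally on $Y_3$, gives

$$
\operatorname{Cov}_{P'}(\xi_1,\xi_2\mid Y_3)=-\tau^2d_1d_2\,\chi_1(Y_3)\chi_2(Y_3),
$$

which is not almost surely zero. So $12$ belongs to both graphs of $P'$. The edges $13$ and $23$ persist for small $\tau$, since they are witnessed by a nonzero entry of $W$ and by a nonzero value of a mixed derivative of the log density. This proves assertion 3. $\square$

## Appendix C. Proofs of Theorem 3 and Corollary 1

**The lower bound.** There is nothing to prove if $S=\emptyset$. Otherwise, relabel so that $j=1$, $k=2$, and $3$ is any chosen element of $S$. Make the other variables independent standard normals, so that $\Sigma_{12\cdot S}=\Sigma_{12\cdot3}$. Theorem 2 gives $N\ge\min(r_1,r_2)$.

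It remains to derive a contradiction from $N<r_3$. The argument iterates the symmetry of second derivatives used by Fissler and Ziegel (2016) and Fissler and Hoga (2024), by means of Lie brackets.

Take $U,h,f$ from Lemma 1 for variable $3$. For $i=1,2$, now choose $\chi_i\in C_c^\infty$ with $\langle\chi_i\rangle=0$ and $\langle\chi_i\psi_i\rangle=1$. For $t=(\mu,u,v,w)$ near $0$ in $\mathbb R\times U\times U\times\mathbb R$, let $P_t$ have density

$$
\gamma(y)\big\{1+\mu h(y_3)+\chi_1(y_1)u(y_3)+\chi_2(y_2)v(y_3)+w\chi_1(y_1)\chi_2(y_2)\big\}.
$$

Writing $f=f(\mu)$, we have $\Sigma_{13}=fu$, $\Sigma_{23}=fv$ and $\Sigma_{12}=w$. Also $\Sigma_{33}=\sigma(\mu)$ is smooth and positive. Thus $\Sigma_{12\cdot3}$ vanishes exactly on the smooth hypersurface

$$
Z=\{w=(fu)(fv)/\sigma\}.
$$

Use the notation of Lemma 2. By that lemma and the implicit function theorem, $a(P_t)$ and $g$ are smooth, and

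$$
\nabla^2g=DJ\,(\nabla_a^2R)^{-1}DJ^T .
$$

This matrix has rank at most $N$, and $\nabla_a^2R$ is positive definite. If $e$ lies in its kernel, then $DJ^Te=0$, so $a(P_t)$ is still stationary at $t+\tau e$. Local uniqueness gives $a(P_{t+\tau e})=a(P_t)$ for small $\tau$. If $t\in Z$, this segment lies in $Z$, because the criterion decides the statement.

Let $M$ be the Hessian of $g+\mu^2/2$. For $t\in Z$, every $e\in\ker M$ has $e_\mu=0$ and gives a segment in $Z$. Comparing powers of $\tau$ in the equation of $Z$ yields

$$
(fe_u)(fe_v)=0,\qquad \sigma e_w=(fu)(fe_v)+(fv)(fe_u). \tag{5}
$$

Restrict to a nonempty open part of $Z$ on which $fu\ne0$, $fv\neq0$ and $M$ has constant rank. By (5), at each point the linear space $\ker M$ lies in $\{fe_u=0\}$ or in $\{fe_v=0\}$. Both conditions are closed, so one of them holds on a smaller open part. By symmetry, assume it is the first.

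Put $c=fu/\sigma\ne0$ and $c'=fv/\sigma$. By (5), the three independent covectors

$$
\omega_0=d\mu,\qquad\omega_1=f\,du,\qquad\omega_2=dw-c\,f\,dv
$$

annihilate $\ker M$, and so lie in the range of $M$. The pseudoinverse $M^+$ is smooth because the rank is constant, and the matrix $(\omega_i^TM^+\omega_l)_{i,l}$ is positive definite. A smooth combination of the fields $M^+\omega_i$ can therefore be given any smoothly prescribed values under $(\omega_0,\omega_1,\omega_2)$.

The tangent space of $Z$ is the kernel of $\omega_2-c'\omega_1-\vartheta\omega_0$ for a smooth function $\vartheta$. Let $X$ and $T_0$ be the combinations with values $(1,0,\vartheta)$ and $(0,1,c')$. Both are tangent to $Z$. Acting as derivations, they satisfy $X\mu=1$ and $T_0\mu=0$.

Let $\mathbf b=(\nabla_ug,\nabla_vg)$, which takes values in $\mathbb R^2\otimes U^*$. Since $MX$ and $MT_0$ are combinations of the $\omega_i$, we have

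$$
X\mathbf b=\zeta^X\otimes f,\qquad T_0\mathbf b=\zeta\otimes f
$$

for smooth $\mathbb R^2$-valued functions $\zeta^X$ and $\zeta$. Moreover, $\zeta$ never vanishes. If it did, then $c\neq0$ would make $MT_0$ a multiple of $\omega_0$. This would give $T_0^TMT_0=0$ and hence $T_0\in\ker M$, contradicting $\omega_1(T_0)=1$.

Define vector fields on $Z$ by $T_{n+1}=[X,T_n]$. By induction $T_n\mu=0$, and so

$$
T_{n+1}\mathbf b=X(T_n\mathbf b)-(T_n\zeta^X)\otimes f .
$$

A second induction gives smooth coefficients $\zeta_{ni}$ such that

$$
T_n\mathbf b=\zeta\otimes f^{(n)}+\sum_{i<n}\zeta_{ni}\otimes f^{(i)} .
$$

By Lemma 1, the $N+1$ vectors $T_0\mathbf b,\dots,T_N\mathbf b$ are linearly independent. They all lie in the range of $D\mathbf b$, whose rank is at most $N$. This contradiction proves the lower bound.

**Variables of finite rank.** Let $\mathcal T$ be a set of variables of finite rank. For $i\in\mathcal T$ we can write

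$$
\psi_i(y_i-\theta)=\sum_lc_{il}(\theta)\varphi_{il}(y_i),
$$

with finitely many exponential polynomials $\varphi_{il}$ and smooth coefficients $c_{il}$. Let $\Phi(y)$ list all the $\varphi_{il}(y_i)$ and all products of two of them. The criterion $\|\nu-\Phi(y)\|^2/2$ is smooth and convex, with minimizer $\nu=\mathbb E_P\Phi$.

The equation for $\theta_i(P)$ depends on $P$ only through $\nu$, and then so does $\Sigma_{\mathcal T\mathcal T}(P)$. By (1) and the implicit function theorem, both are smooth functions of $\nu$ near its Gaussian value.

**The construction.** Suppose that $r(j,k\mid S)<\infty$. If $S=\emptyset$, take $a=(\theta_j,\theta_k)$ and

$$
L_0=\rho_j(y_j-\theta_j)+\rho_k(y_k-\theta_k),\qquad G=\psi_j(y_j-\theta_j)\psi_k(y_k-\theta_k).
$$

Otherwise we may assume that all variables in $\mathcal T=S\cup\{k\}$ have finite rank. Write $\pi(\nu)=\Sigma_{SS}^{-1}\Sigma_{Sk}$, and take $a=(\theta_j,\nu)$ and

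$$
\begin{aligned}
L_0&=\rho_j(y_j-\theta_j)+\|\nu-\Phi(y)\|^2/2,\\
G&=\psi_j(y_j-\theta_j)\Big\{\psi_k(y_k-\theta_k(\nu))-\sum_{i\in S}\pi_i(\nu)\psi_i(y_i-\theta_i(\nu))\Big\}.
\end{aligned}
$$

In both cases, for small $\epsilon$, the risk of $L_0$ has a unique stationary point $a_0(P)$ near its Gaussian value $a_0(\gamma)$. At that point $\mathbb E_PG=\Sigma_{jk\cdot S}(P)$.

Put $L=L_0+\kappa b^2/2-bG$. Under the Gaussian law, the point $(a_0(\gamma),0)$ is stationary for this risk, and the Hessian there is positive definite when $\kappa$ is large. Restrict $(a,b)$ to a small open ball around it. For small $\epsilon$, the risk under each $P\in\mathcal P_\epsilon$ is strongly convex on the closed ball and has an interior minimizer, and $(a_0(P),0)$ lies in the ball. So $L$ is a smooth criterion.

A point $(a,0)$ is stationary if and only if $a=a_0(P)$ and $\mathbb E_PG=0$ there. Hence the minimizer has $b=0$ if and only if $\Sigma_{jk\cdot S}(P)=0$. This proves Theorem 3. $\square$

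**Proof of Corollary 1.** For assertion 1, use the least squares criterion above with $\mathcal T=\{1,\dots,m\}$. For assertion 2, choose $j,k$ different from a variable of infinite rank, and let $S$ consist of all variables other than $j,k$. Then $W_{jk}=0$ if and only if $\Sigma_{jk\cdot S}=0$, and Theorem 3 applies. Assertion 3 follows from Theorem 2, and the final statement then follows from Lemma 1. $\square$
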